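# Which Regret Guarantees Survive Bandit and RL Model Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which guarantees of the best base algorithm can be inherited by a model selection strategy that runs its bases unmodified. Regret balancing inherits a known bound at one confidence level. We show that no strategy inherits a known bound on the expected regret: if one of $M$ bases has expected regret at most $\sqrt t$ at every time $t$, the minimax expected regret is $\Theta(M^{1/3}T^{2/3})$. More generally, given an $L^p$ bound on the regret of the best base and $k$ independent runs of each base, we determine the minimax $L^q$ regret up to constant factors for all $q\le p$. A rate $t^\alpha$ with $1/2\le\alpha<1$ survives exactly when $kp/q\ge1/\alpha$. For bounds that hold at every confidence level, keeping the rate forces the confidence factor to be raised to the power $1/\alpha$. The loss also occurs for standard algorithms on fixed instances. For two Thompson sampling bases, the optimal regret exponent is $1/(k+1)$, although the better base has logarithmic regret. The matching upper bounds come from regret balancing with a flat target.

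## 1 Introduction

We study the limits of online selection among bandit and reinforcement learning algorithms. Abbasi-Yadkori, Pacchiano and Phan (2020) show that if the best of $M$ bases satisfies a known regret bound with probability $1-\delta$, then regret balancing satisfies $M$ times that bound with the same probability. The bases need no modification. The authors show that prior knowledge of the optimal base regret is necessary, and a footnote suggests that other forms of probabilistic guarantee carry over too. Their argument does transfer any statement about the single event that the given bound holds. We determine how much more can be transferred.

For example, suppose that we shrink the exploration bonus of UCB, as is common in practice. With the bonus $\sqrt{\log t/(4N)}$, UCB still has expected regret $\widetilde O(\sqrt t)$ on every two-armed problem with rewards in $[0,1]$. Occasionally it neglects the best arm for a long time. When it runs alone, it eventually recovers. Inside a model selection strategy it may be dropped first, and then the loss continues until the horizon. We show that every strategy for selecting between two such bases has regret $T^{2/3-o(1)}$ in the worst case.

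Earlier work obtains guarantees in expectation by modifying or duplicating the bases. CORRAL (Agarwal et al., 2017) requires stability under importance-weighted feedback. Arora et al. (2021) run $\Theta(\log T)$ copies of each base, and Cutkosky et al. (2020) run polylogarithmically many. Arora et al. also show that their own UCB rule can fail with one copy, and they prove a lower bound for bases without anytime guarantees. Pacchiano et al. (2020a) extend regret balancing to candidate bounds that may be wrong. Dann et al. (2024) obtain a bound that is quadratic in the realized regret coefficient, which already points to the role of second moments. Other lower bounds concern an unknown rate or coefficient (Pacchiano et al., 2020b; Marinov and Zimmert, 2021), or give $\widetilde\Omega(\sqrt T)$ regret through vanishing gaps (Pacchiano et al., 2020b). We know of no earlier result that rules out inheriting a known anytime bound of order $\sqrt t$ on the expected regret.

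Our main result is a minimax formula. Suppose the regret of the best base has $L^p$ norm at most $U(t)$, the strategy may use $k$ runs of each base, and its regret is measured in $L^q$ with $q\le p$. With $\tau=T/M$ and $\kappa=kp/q$, the minimax regret is of order

$$
M\left(\sqrt\tau+W\right),\qquad W=\max_{1\le n\le\tau}\min\left\{n,\;U(n)\,(\tau/n)^{1/\kappa}\right\}. \tag{1}
$$

There is no logarithmic gap (Theorem 3.3). With one run and $p=q$, a rate $t^\alpha$ becomes $T^{1/(2-\alpha)}$, whichever moment is used. We also find the trade-off when $U$ is unknown (Theorems 2.2 and 3.2) and the effect of selection on regret tails (Theorems 2.4 and 3.4).

Finally, we find the exact regret exponent for selecting between Thompson sampling, KL-UCB, or under-exploring UCB bases (Theorems 2.6 and 3.5). Such algorithms are known to have heavy regret tails (Salomon et al., 2013; Fan and Glynn, 2025). We show that, with a bounded number of runs, this makes polynomial regret unavoidable even when all gaps are constant.

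### 1.1 Problem Definition

Contexts are IID, rewards lie in $[0,1]$, and $\mu_*$ is the expected reward of the optimal policy. An *instance* consists of an environment and $M\ge2$ bases. The horizon $T\ge M$ is known, and $\tau=T/M$.

A *run* is a copy of a base with its own random seed. A *$k$-run strategy* holds $k$ runs of each base, so $L=kM$ runs in total. In each round it selects a run, possibly at random. That run sees a fresh context, acts, and is updated with the reward. The other runs do not change. The case $k=1$ is the protocol of Abbasi-Yadkori et al. (2020). General $k$ includes strategies that restart each base up to $k-1$ times. Our strategies observe only rewards. Our lower bounds also allow the strategy to see the actions and to know the code of the bases.

We may generate in advance the rewards $r_\ell(1),r_\ell(2),\dots$ that run $\ell$ would obtain alone, independently across runs. Selecting a run reveals its next reward. Define

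$$
R_\ell(t)=\sum_{u\le t}r_\ell(u),\qquad G_\ell(t)=t\mu_*-R_\ell(t),\qquad \bar G_\ell(t)=\sum_{u\le t}\bigl(\mu_*-\mathbf E[r_\ell(u)\mid\mathcal F_{\ell,u-1}]\bigr),
$$

where $\mathcal F_{\ell,u}$ is generated by the seed and the first $u$ plays of the run. The pseudo-regret $\bar G_\ell$ has increments in $[0,1]$, and $G_\ell-\bar G_\ell$ is a martingale. If run $\ell$ is played $N_\ell$ times, let

$$
\mathrm{Regret}_T=\sum_\ell\bar G_\ell(N_\ell).
$$

Its expectation is the usual expected regret.

A *regret bound* is a nondecreasing function $U:[1,\infty)\to(0,\infty)$ such that $U(t)/t^\alpha$ is nonincreasing for a given $\alpha\in[0,1)$. Such a function is continuous. Let $\mathcal C_p(U)$ be the class of instances in which some base, called the optimal base, satisfies

$$
\|\bar G(t)\|_p\le U(t)\qquad\text{for }t=1,\dots,T.
$$

We call its runs *good*. Nothing is assumed about the other bases. Let $\mathcal P\subseteq\mathcal C_p(U)$ be the class in which some base is perfect, meaning $\bar G\equiv0$.

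Throughout, $1\le q\le p<\infty$ and $\kappa=kp/q\ge1$. The letter $C$ and the relation $\asymp$ involve constants that depend only on $\alpha,k,p,q$.

## 2 Regret Balancing with a Flat Target

If an unlucky good run is dropped after a few plays, the resulting loss can be much larger than the run's own regret. To make this rare, we give every run its whole regret allowance at the start.

### 2.1 Bandit Model Selection

Fix a target $B\ge1$. The rule $\mathrm{Flat}(B)$ gives a run with $N$ previous selections the index

$$
\frac{R_\ell(N)+B}{N},
$$

which is infinite if $N=0$. It selects the largest index and breaks ties in a fixed order.

Let $b_s$ be the index selected at step $s$. Once all runs have been tried, each empirical regret $Nb_s-R_\ell(N)$ is at least $B$, with equality for the selected run. Thus $\mathrm{Flat}(B)$ is the rule of Abbasi-Yadkori et al. (2020) with a constant target. Bonuses proportional to $1/N$ were used by Simchi-Levi et al. (2022) to obtain light regret tails in multi-armed bandits. Treating copies as separate bases follows Cutkosky et al. (2020).

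Define

$$
y_s=\max_{u\le s}(\mu_*-b_u)_+,\qquad X_\ell(B)=\max_{1\le t\le T}\frac{(G_\ell(t)-B)_+}{t}.
$$

**Lemma 2.1.** *Apply $\mathrm{Flat}(B)$ to any nonempty set of runs for $s\le T$ steps, and let $N_\ell$ be the number of selections of run $\ell$. Then $\sum_\ell G_\ell(N_\ell)\le2LB+sy_s$. Moreover, $y_s\le X_\ell(B)$ for every run in the set.*

*Proof.* If $N_\ell\ge2$, the index of $\ell$ at its last selection was at least $\mu_*-y_s$. Hence $G_\ell(N_\ell-1)\le B+(N_\ell-1)y_s$, and the last play adds at most $1\le B$. A run with $N_\ell\le1$ contributes at most $1$. Summing proves the first claim. For the second, $b_u$ is at least the current index of $\ell$, which is infinite or equals $\mu_*-(G_\ell(N)-B)/N$. ∎

Integrating this bound loses a logarithm when, for example, $U(t)=\sqrt t$ and $\kappa=2$. The reason is that a bad base can play well for a long time and then spend the credit it has accumulated. We detect this by comparing the current average reward with earlier averages. Cutkosky et al. (2020) use a related test to eliminate bases. We use ours to double the target and reread the stored rewards.

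**Flat balancing with rewinding.** Let $B_j=2^jB$ and $D_j=2LB_j$. Perform passes $j=0,1,\dots$ until $T$ rounds have been spent.

1. Pass $j$ executes $\mathrm{Flat}(B_j)$ with all counters starting at zero.
2. When the pass asks for $r_\ell(t)$, read it from memory if it has already been observed. Otherwise spend one round playing run $\ell$.
3. Let $S_t$ be the total reward in the first $t$ steps of the pass. Abandon the pass after step $t$ if

$$
\frac{S_s-D_j}{s}>\frac{S_t+2D_j}{t}\qquad\text{for some }1\le s\le t. \tag{2}
$$

No run is ever reset, and the strategy does not use $U$. Its regret is described by

$$
\Phi(B)=\max_{B\le n\le\tau}\ \frac Bn\,\min\left\{1,\frac{U(n)}B\right\}^{\kappa}.
$$

Here and in (1), $n$ is real. We set $\Phi(B)=0$ for $B>\tau$.

**Theorem 2.2.** *Let $\sqrt\tau\le B\le\tau$. For every regret bound $U$ and every instance in $\mathcal C_p(U)$, flat balancing with rewinding satisfies*

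$$
\|\mathrm{Regret}_T\|_q\le C\bigl(MB+T\Phi(B)\bigr).
$$

*Sketch.* The full proof is in Appendix B. Within a pass, the order in which the other runs are selected does not depend on the good runs. Test (2) then bounds their excess regret, up to noise, by $3TY\mathbf 1\{X\ge Y\}$. Here $X$ is the smallest $X_\ell$ among the good runs, and $Y$ depends only on the other runs. By independence we pay a supremum over the tail of $X$ instead of an integral. The costs of successive passes are summable.

### 2.2 Applications

#### A Known Moment Bound

**Corollary 2.3.** *If $U$ is known, some $k$-run strategy has $\|\mathrm{Regret}_T\|_q\le CM(\sqrt\tau+W)$ on $\mathcal C_p(U)$.*

*Proof.* Take $B=2\max\{\sqrt\tau,W\}$. If $B>\tau$, use $\mathrm{Regret}_T\le T<MB$. Otherwise every $n\in[B,\tau]$ exceeds $W$, so $U(n)(\tau/n)^{1/\kappa}\le W\le B$. This gives $\Phi(B)\le B/\tau$, and Theorem 2.2 applies. ∎

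#### Bounds at Every Confidence Level

Let $\alpha\in(0,1)$, and let $\lambda:(0,1)\to(0,\infty)$ be nonincreasing. Suppose that some base satisfies

$$
\mathbf P\bigl(\bar G(t)\le\lambda(\delta)t^\alpha\text{ for all }t\le T\bigr)\ge1-\delta\qquad\text{for every }\delta\in(0,1). \tag{3}
$$

We want one strategy with a guarantee at every level $\delta$.

**Theorem 2.4.** *Under (3), for every $\delta\in(0,1)$, with probability at least $1-2\delta^k$ the rule $\mathrm{Flat}(B)$ satisfies*

$$
\mathrm{Regret}_T\le C\left(MB+TB^{1-1/\alpha}\lambda(\delta/2)^{1/\alpha}+\frac{T\log(2/\delta)}B\right).
$$

*Proof.* Write $\lambda=\lambda(\delta/2)$. By (3) and inequality (5) in Appendix A, with probability at least $1-\delta$ a run of this base satisfies

$$
G_\ell(t)\le\lambda t^\alpha+\frac B2+\frac{t\log(2/\delta)}{4B}\qquad\text{for all }t\le T.
$$

The quantity $\lambda t^\alpha-B/2$ is positive only for $t>t_0=(B/(2\lambda))^{1/\alpha}$. On this event, therefore,

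$$
X_\ell(B)\le\lambda t_0^{\alpha-1}+\frac{\log(2/\delta)}{4B}=(B/2)^{1-1/\alpha}\lambda^{1/\alpha}+\frac{\log(2/\delta)}{4B}.
$$

At least one of the $k$ runs satisfies this with probability at least $1-\delta^k$. Lemma 2.1 then bounds the realized regret. By (6), except with probability $\delta^k$, the pseudo-regret exceeds the realized regret by at most $\sqrt{kT\log(1/\delta)/2}\le kB+T\log(2/\delta)/B$. ∎

#### Choosing Between Standard Bandit Algorithms

Consider four Bernoulli arms with means in $(0,1)$ and a unique best arm. Let $A$ be a two-armed bandit algorithm that does not use the horizon. Base 1 is $A$ on arms $\{1,2\}$, and base 2 is $A$ on arms $\{3,4\}$. This is the disjoint-arms setting of Arora et al. (2021).

For $\rho\in(0,1]$, call $A$ *$\rho$-exploring* if the following hold.

- **(a)** On each fixed two-armed instance, its expected regret is at most $t^{1-\rho+o(1)}$.
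- **(b)** For each $\gamma\in(0,1/4)$ and means $(1/2,\,1/2-\gamma)$, with probability tending to one, its first $t$ plays include at most $(1+\gamma)\rho\log t/(2\gamma^2)$ pulls of the worse arm.

Let $\mathrm{UCB}(\rho)$ try both arms and then, at its $t$-th play, maximize the empirical mean plus $\sqrt{\rho\log t/(2N)}$, where $N$ is the number of previous pulls of the arm.

**Lemma 2.5.** *KL-UCB and Thompson sampling with uniform priors are $1$-exploring. The algorithm $\mathrm{UCB}(\rho)$ is $\rho$-exploring. The expected regret of $\mathrm{UCB}(1/2)$ is $O(\sqrt t\log^3t)$ uniformly over two-armed instances with rewards in $[0,1]$.*

**Theorem 2.6.** *Let $A$ be $\rho$-exploring, let $k(1-\rho)\le1$, and put $\theta=1/(1+k\rho)$. On every fixed instance, $\mathrm{Flat}(T^\theta)$ has expected regret at most $T^{\theta+o(1)}$.*

Both proofs are in Appendix C. The condition $k(1-\rho)\le1$ always holds if $k=1$ or $\rho=1$.

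#### Episodic Reinforcement Learning

Suppose a round is an episode with an IID initial state, and returns are normalized to $[0,1]$. Let $\mu_*$ be the optimal expected return. The runs again have independent reward sequences with conditional means at most $\mu_*$. Hence Theorem 2.2, Corollary 2.3 and Theorem 2.4 hold unchanged. The lower bounds below apply as well, because bandits are episodes of length one.

## 3 Lower Bounds

### 3.1 Moment Bounds

We use a base that is usually perfect but sometimes stalls. While it is stalled, it cannot be distinguished from a useless base.

**Lemma 3.1.** *Let $x,\pi\in(0,1/2]$ and $n\in[1,T]$. There are $M$ deterministic bases and environments $\mathcal E_0,\dots,\mathcal E_{M-1}$ with the following properties.*

1. *In $\mathcal E_0$, base $M$ is perfect.*
2. *In $\mathcal E_i$ with $i\ge1$, a run of base $i$ always has $\bar G(t)\le x\min\{t,n\}$. With probability at least $1-\pi$, it has $\bar G\equiv0$.*
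3. *If a $k$-run strategy has $\mathbf E_0\mathrm{Regret}_T\le Mxn/16$, then $\mathbf P_i(\mathrm{Regret}_T\ge xT/4)\ge\pi^k/2$ for some $i\ge1$.*

*Proof.* The arms are $0,1,\dots,M$. Arm $M$ always pays $x/2$. In $\mathcal E_0$ all other arms pay zero. Environment $\mathcal E_i$ differs from $\mathcal E_0$ only in arm $i$, which pays $x/(1-\pi)$ with probability $1-\pi$ and zero otherwise. Its mean is $x$.

Base $M$ always pulls arm $M$. Base $i<M$ first pulls arm $i$. If the reward is positive, it pulls arm $i$ forever. Otherwise it pulls arm $0$ in plays $2,\dots,\lfloor n\rfloor$, and arm $i$ afterwards. Properties 1 and 2 follow.

Let $N_i$ count the plays of all runs of base $i$. In $\mathcal E_0$ the regret is $(x/2)\sum_{i<M}N_i$. Since $M\le2(M-1)$, the hypothesis of property 3 gives an $i<M$ with $\mathbf E_0N_i\le n/4$. The event $F$ that $N_i\le n/2$ in $\mathcal E_0$ has probability at least $1/2$, and it depends only on the seed of the strategy.

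Use the same seed in $\mathcal E_i$. Let $F'$ be the event that the first reward of each of the $k$ runs of base $i$ is zero. It has probability $\pi^k$ and is independent of $F$. On $F'$, the first $\lfloor n\rfloor$ actions and rewards of each of these runs are the same as in $\mathcal E_0$. No other base pulls arm $i$.

By induction over rounds, the two interactions coincide on $F\cap F'$. On this event at least $T/2$ rounds go to other bases, and each costs at least $x/2$ in $\mathcal E_i$. ∎

**Theorem 3.2.** *Let $1\le B\le\tau$. Suppose a $k$-run strategy has expected regret at most $MB/32$ on $\mathcal P$. Then for every regret bound $U$ there is an instance in $\mathcal C_p(U)$ on which*

$$
\|\mathrm{Regret}_T\|_q\ge2^{-k-4}\,T\Phi(B).
$$

*Proof.* Let $n$ attain the maximum in $\Phi(B)$. Apply Lemma 3.1 with

$$
x=\frac B{2n},\qquad\pi=\frac12\min\left\{1,\frac{U(n)}B\right\}^p.
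$$

In $\mathcal E_i$, base $i$ satisfies

$$
\|\bar G(t)\|_p\le\pi^{1/p}x\min\{t,n\}\le U(n)\min\{t/n,1\}\le U(t),
$$

because $U$ is nondecreasing and $U(t)/t$ is nonincreasing. So the instance belongs to $\mathcal C_p(U)$. Since $Mxn/16=MB/32$, for some $i$ we have

$$
\|\mathrm{Regret}_T\|_q\ge\left(\frac{\pi^k}2\right)^{1/q}\frac{TB}{8n}\ge2^{-k-4}\,T\Phi(B).\qquad∎
$$

Thus the trade-off in Theorem 2.2 is optimal for all $U$ simultaneously. For example, take $k=p=q=1$. A strategy with regret $O(\sqrt{MT})$ whenever some base is perfect must suffer $\Omega(M^{1/4}T^{3/4})$ on $\mathcal C_1(\sqrt t)$.

**Theorem 3.3 (minimax regret).** *For every regret bound $U$ and all $T\ge M\ge2$, with $W$ as in (1),*

$$
\inf_{k\text{-run strategies}}\ \sup_{\mathcal C_p(U)}\ \|\mathrm{Regret}_T\|_q\ \asymp\ M\left(\sqrt\tau+W\right).
$$

*Proof.* The upper bound is Corollary 2.3.

If each base always pulls its own arm, the instance lies in $\mathcal P$ and is an $M$-armed bandit. The minimax expected regret for $M\le T$ Bernoulli arms is $\Omega(\sqrt{MT})=\Omega(M\sqrt\tau)$ (Auer et al., 2002). This settles the case $W<1$.

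If $W\ge1$, put $B=W$ and let $n$ attain the maximum in (1). Then $B\le n\le\tau$ and $(U(n)/B)^\kappa\ge n/\tau$, so $T\Phi(B)\ge MB$. By Theorem 3.2, every strategy has expected regret above $MW/32$ somewhere in $\mathcal P$, or $L^q$ regret at least $2^{-k-4}MW$ somewhere in $\mathcal C_p(U)$. ∎

Let $U(t)=ct^\alpha$ with $c\ge1$. The second argument of the minimum in (1) is nondecreasing in $n$ if $\kappa\alpha\ge1$, and decreasing otherwise. Hence

$$
W=\begin{cases}\min\{\tau,\ c\tau^\alpha\},&\kappa\alpha\ge1,\\[2pt] \min\{\tau,\ (c^\kappa\tau)^{1/(1+\kappa(1-\alpha))}\},&\kappa\alpha<1.\end{cases} \tag{4}
$$

For $1/2\le\alpha<1$, the rate therefore survives if and only if $kp/q\ge1/\alpha$. The table gives some cases with $q=1$.

| Guarantee of the optimal base | Runs per base | Minimax expected regret |
|---|---|---|
| $\mathbf E\bar G(t)\le\sqrt t$ | 1 | $M^{1/3}T^{2/3}$ |
| $\mathbf E\bar G(t)\le t^{2/3}$ | 1 | $M^{1/4}T^{3/4}$ |
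| $\mathbf E\bar G(t)^p\le t^{p/2}$, with $1\le p\le2$ | 1 | $M^{p/(2+p)}T^{2/(2+p)}$ |
| $\mathbf E\bar G(t)\le\sqrt t$ | 2 | $\sqrt{MT}$ |
| $\mathbf E\bar G(T)\le\sqrt T$ at the horizon only, $M=2$ | $k$ | $T^{(k+2)/(2k+2)}$ |

The last row uses the constant bound $U\equiv\sqrt T$. A bound on the final expected regret of the best base is thus insufficient for every fixed number of runs.

### 3.2 Bounds at Every Confidence Level

**Theorem 3.4.** *Let $\delta\in(0,1/2]$ and $1\le B\le\min\{T,\lambda(\delta)T^\alpha\}$. Suppose a $k$-run strategy has expected regret at most $MB/32$ on $\mathcal P$. Then there is an instance satisfying (3) on which, with probability at least $\delta^k/2$,*

$$
\mathrm{Regret}_T\ge\frac T8\min\left\{1,\ B^{1-1/\alpha}\lambda(\delta)^{1/\alpha}\right\}.
$$

*Proof.* Apply Lemma 3.1 with $n=\max\{B,(B/\lambda(\delta))^{1/\alpha}\}\le T$, $x=B/(2n)$ and $\pi=\delta$. Property 3 gives the stated regret, so it remains to check (3) in $\mathcal E_i$.

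At a level $\delta'\ge\delta$, it holds because $\bar G\equiv0$ with probability at least $1-\delta$. At a level $\delta'<\delta$, we always have

$$
\bar G(t)\le B\min\{t/n,1\}\le B(t/n)^\alpha\le\lambda(\delta)t^\alpha\le\lambda(\delta')t^\alpha.\qquad∎
$$

For $B$ of order $\tau^\alpha$, this lower bound and the middle term of Theorem 2.4 are both of order $M\tau^\alpha\lambda^{1/\alpha}$, until they reach $T$. For example, a base guarantee of $\sqrt t\log(1/\delta)$ becomes $\sqrt{MT}\log^2(1/\delta)$, and no fixed number of runs removes the square.

The power $1/\alpha$ is familiar as the price of an unknown regret coefficient (Agarwal et al., 2017; Cutkosky et al., 2020). Here it is paid although the whole guarantee is known. For comparison, the classical trade-off between expectation and tails in bandits forces one factor of $\log(1/\delta)$ (Lattimore and Szepesvári, 2020, Chapter 17).

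### 3.3 Standard Algorithms on Fixed Instances

The bases in Lemma 3.1 were built for the proof and depend on $T$. We now return to the four-armed problem of Section 2.2, where neither the bases nor the environments depend on $T$. The proof uses a change of measure in the manner of Lai and Robbins (1985) and Fan and Glynn (2025).

**Theorem 3.5.** *Let $A$ be $\rho$-exploring, let $k\ge1$, and put $\theta=1/(1+k\rho)$. For every $\varepsilon>0$ there are two fixed Bernoulli instances such that, for all sufficiently large $T$, every $k$-run strategy has expected regret at least $T^{\theta-\varepsilon}$ on one of them.*

*Proof.* Fix a small $\gamma>0$, and let the means be

$$
\mathcal E_0:\ \left(\tfrac12,\ \tfrac12-\gamma,\ \tfrac12+\gamma^2,\ \tfrac12\right),\qquad
\mathcal E_1:\ \left(\tfrac12,\ \tfrac12+2\gamma^2,\ \tfrac12+\gamma^2,\ \tfrac12\right).
$$

Suppose $\mathbf E_0\mathrm{Regret}_T\le T^{\theta-\varepsilon}$. Put

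$$
n=\lceil T^\theta\rceil,\qquad h=\left\lceil\frac{k(1+\gamma)\rho\log n}{2\gamma^2}\right\rceil,
$$

and let $F$ be the event that arm 2 is pulled at most $h$ times in total.

In $\mathcal E_0$, each play of base 1 costs at least $\gamma^2$. So base 1 is played more than $n$ times with probability at most $T^{-\varepsilon}/\gamma^2$. Applying (b) to the first $n$ plays of each of its $k$ runs gives $\mathbf P_0(F)\ge1-o(1)$, uniformly over such strategies.

The interaction has the same law if the rewards of arm 2 are read from one IID list, in the order in which the arm is pulled. Whether an $(h+1)$-st pull occurs is then determined by the first $h$ entries and by independent randomness that has the same law in both environments. Write $\mathrm{kl}$ for the Bernoulli relative entropy. Data processing gives

$$
h\,\mathrm{kl}\left(\tfrac12-\gamma,\tfrac12+2\gamma^2\right)\ge\mathrm{kl}\bigl(\mathbf P_0(F),\mathbf P_1(F)\bigr)\ge\mathbf P_0(F)\log\frac1{\mathbf P_1(F)}-\log2.
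$$

The divergence on the left is $2\gamma^2(1+O(\gamma))$, and $k\rho\theta=1-\theta$. Therefore

$$
\mathbf P_1(F)\ge T^{-(1-\theta)-O(\gamma)-o(1)}.
$$

On $F$, the regret in $\mathcal E_1$ is at least $\gamma^2(T-h)$. Thus $\mathbf E_1\mathrm{Regret}_T\ge T^{\theta-O(\gamma)-o(1)}$. Choosing $\gamma$ small in terms of $\varepsilon$ completes the proof. ∎

Together with Theorem 2.6, this determines the best exponent that a strategy can guarantee on all fixed instances. For Thompson sampling or KL-UCB bases it is $1/(k+1)$, although the better base alone has logarithmic regret. For single runs of $\mathrm{UCB}(1/2)$ it is $2/3$, although the better base alone has regret $\widetilde O(\sqrt T)$.

## Broader Impact

This work is theoretical. It suggests examining the regret tails of base algorithms, as well as their averages, before combining them.

## Appendix A: Some Useful Results

Let $Z_t$ be a martingale with $Z_0=0$ whose increments lie, conditionally on the past, in intervals of length one. By Hoeffding's lemma, $\exp(\eta Z_t-\eta^2t/8)$ is a supermartingale for every $\eta$. Ville's inequality then gives, for $a,b,z>0$,

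$$
\mathbf P(\exists t:\ Z_t\ge a+bt)\le e^{-8ab}, \tag{5}
$$

$$
\mathbf P\left(\max_{t\le n}Z_t\ge z\right)\le e^{-2z^2/n}. \tag{6}
$$

Integrating (6) for $\pm Z$ gives $\|\max_{t\le n}|Z_t|\|_{2q}\le C\sqrt n$.

For a good run and $n\ge1$, define

$$
\Lambda_n=\max_{1\le t\le T}\frac{G(t)_+}{1+t/n}.
$$

For this run and any target $\beta$, the events $\{X_\ell(\beta)\ge\beta/n\}$ and $\{\Lambda_n\ge\beta\}$ coincide.

**Lemma A.1.** *We have $\|\Lambda_n\|_q\le C(U(n)+\sqrt n)$. For every $\beta>0$,*

$$
\mathbf P(\Lambda_n\ge\beta)\le C\min\{1,U(n)/\beta\}^p+C\min\{1,n/\beta^2\}^q.
$$

*Proof.* Let $t_h=\min\{T,\lfloor2^hn\rfloor\}$. Splitting the range of $t$ at these points gives $\Lambda_n\le\Lambda'+\Lambda''$, where

$$
\Lambda'=\sum_{h\ge0}2^{1-h}\bar G(t_h),\qquad\Lambda''=\sum_{h\ge0}2^{1-h}\max_{t\le t_h}|G(t)-\bar G(t)|.
$$

Since $\|\bar G(t_h)\|_p\le2^{h\alpha}U(n)$ and $\alpha<1$, Minkowski's inequality gives $\|\Lambda'\|_p\le CU(n)$. In the same way, $\|\Lambda''\|_{2q}\le C\sqrt n$. The norm bound follows from $q\le p$. The tail bound follows from Markov's inequality applied to $(\Lambda')^p$ and $(\Lambda'')^{2q}$. ∎

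## Appendix B: Proof of Theorem 2.2

Let $\mathcal O$ be the nonempty set of runs of the bases other than the optimal base. Define every pass on the pre-generated reward sequences, whether or not the strategy reaches it. Stop pass $j$ at step $\sigma_j$, which is the first step at which (2) holds, or $T$ if there is no such step up to $T$.

Let $A_j$ be the event that (2) holds by step $T$, and let $J$ be the first $j$ for which $A_j$ fails. This index is finite, because (2) cannot hold when $D_j\ge T$. A pass of $T$ steps reads $T$ distinct rewards, so the game ends by the end of pass $J$.

Let $Q_j$ be the pseudo-regret of the runs in $\mathcal O$ in pass $j$, including the steps read from memory. Every real play is a step of some pass, and pseudo-regret increments are nonnegative. Hence

$$
\mathrm{Regret}_T\le\sum_{\ell\text{ good}}\bar G_\ell(T)+4\sum_{j\le J}D_j+\sum_{j\ge0}(Q_j-4D_j)_+. \tag{7}
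$$

In an execution of $\mathrm{Flat}(B_j)$, realized regret minus pseudo-regret is a martingale, because the runs are independent and each selection depends only on rewards already read. The same is true of the part due to $\mathcal O$. Let $Z_j^*$ be the largest absolute value of either martingale in the first $T$ steps. By Appendix A, $\|Z_j^*\|_{2q}\le C\sqrt T$.

**Step 1: a pathwise bound for one pass.** Fix $j$ and omit it from $D,Q,Z^*,\sigma$. Let $X=\min_{\ell\text{ good}}X_\ell(B_j)$ and $H_t=t\mu_*-S_t$. Test (2) reads

$$
\frac{H_t-2D}{t}>\frac{H_s+D}{s},
$$

and Lemma 2.1 gives $H_s\le D+sy_s$. We claim that

$$
H_\sigma\le3D+T\left(\frac{2D}s+y_s\right)\qquad\text{for all }1\le s\le\sigma. \tag{8}
$$

For $s=\sigma$, this follows from Lemma 2.1. For $s<\sigma$, the pass was not abandoned at step $\sigma-1$, so $H_{\sigma-1}\le2D+T(2D/s+y_s)$. The last step adds at most $1\le D$.

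Now execute $\mathrm{Flat}(B_j)$ for $T$ steps on $\mathcal O$ alone, and write $y^\circ_m$ for the analogue of $y_m$. We use a standard property of index rules (compare Weber, 1992). An index changes only when its run is selected, and ties are broken in a fixed order. So the $m$-th selection from $\mathcal O$ in the pass, made at some step $s(m)\ge m$, is the $m$-th selection of this execution. Any good run selected between steps $s(m-1)$ and $s(m)$, where $s(0)=0$, has index at least $b_{s(m)}$. Therefore $y_{s(m)}=y^\circ_m$.

Let $m_0$ be the first $m\le T$ with $my^\circ_m\ge D$, and put $Y=y^\circ_{m_0}$. If there is no such $m$, put $m_0=\infty$ and $Y=0$. The variable $Y$ depends only on the runs in $\mathcal O$, so it is independent of $X$. Since $D/T\ge B_j/\tau$, it lies in $\{0\}\cup[B_j/\tau,1]$.

There are two cases.

- The pass makes $m<m_0$ selections from $\mathcal O$. Lemma 2.1 applied to $\mathcal O$ bounds their realized regret by $2D$. Hence $Q\le2D+Z^*$.
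- The pass makes at least $m_0$ such selections. Take $s=s(m_0)$ in (8). Then $y_s=Y\le X$ and $D/s\le D/m_0\le Y$. Hence $Q\le H_\sigma+Z^*\le3D+3TY+Z^*$.

In both cases,

$$
(Q-4D)_+\le(Z^*-D)_++3TY\mathbf 1\{X\ge Y\}. \tag{9}
$$

**Step 2: the norm for one pass.** If $B_j>\tau$, then $Y=0$. Otherwise, condition on $Y$ and write a nonzero value of it as $B_j/n$ with $n\in[B_j,\tau]$. The $k$ good runs are independent, so Lemma A.1 gives

$$
\|Y\mathbf 1\{X\ge Y\}\|_q\le\sup_{B_j\le n\le\tau}\frac{B_j}n\,\mathbf P(\Lambda_n\ge B_j)^{k/q}\le C\left(\Phi(B_j)+\frac1{B_j}\right).
$$

Here we used $\min\{1,n/B_j^2\}^k\le n/B_j^2$. Since $(Z^*-D)_+\le(Z^*)^2/D$, inequality (9) yields

$$
\|(Q_j-4D_j)_+\|_q\le CT\left(\Phi(B_j)+\frac1{B_j}\right). \tag{10}
$$

**Step 3: the number of passes.** Suppose $A_j$ occurs and $Z_j^*\le D_j$. Pseudo-regret is nonnegative, so $H_s+D_j\ge0$ for all $s\le T$. The test then gives $H_t>2D_j$ for some $t\le T$. By Lemma 2.1, $y_t>D_j/T\ge B_j/\tau$. Hence $\Lambda_\tau\ge B_j$ for any fixed good run. It follows that

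$$
\sum_{j\le J}D_j\le D_0+2\sum_{j\ge0}D_j\mathbf 1\{A_j\}\le D_0+2\sum_{j\ge0}\frac{(Z^*_j)^2}{D_j}+8L\Lambda_\tau.
$$

Substitute this and (10) into (7). Using Lemma A.1 together with $U(T)\le MU(\tau)$, $\sqrt\tau\le B$ and $T/B\le MB$, we obtain

$$
\|\mathrm{Regret}_T\|_q\le C\left(MB+MU(\tau)+T\sum_{j\ge0}\Phi(2^jB)\right). \tag{11}
$$

**Step 4: simplifying the bound.** If $U(B)\ge B$, then $\Phi(B)=1$ and the theorem follows from $\mathrm{Regret}_T\le T$. So assume $U(B)<B$.

If $n\in[B,\tau]$ and $U(n)\ge B$, continuity gives an $n'\in[B,n]$ with $U(n')=B$. Then

$$
\frac{U(n)}n\le\frac{U(n')}{n'}=\frac B{n'}\le\Phi(B). \tag{12}
$$

In particular, $MU(\tau)\le MB+T\Phi(B)$.

Put $\epsilon_j=2^{-j(1-\alpha)}$. Every point in the maximum defining $\Phi(2^jB)$ has the form $2^jn$ with $n\in[B,\tau]$. With $u=U(n)/B$, the value at this point is at most $(B/n)\min\{1,\epsilon_ju\}^\kappa$. Recall that $\kappa\ge1$.

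- If $u\le1$, this is at most $\epsilon_j(B/n)u^\kappa\le\epsilon_j\Phi(B)$.
- If $u>1$, it is at most $\epsilon_jU(n)/n\le\epsilon_j\Phi(B)$, by (12).

Thus $\sum_j\Phi(2^jB)\le C\Phi(B)$, and (11) proves the theorem. ∎

## Appendix C: Standard Bandit Algorithms

*Proof of Lemma 2.5.* Let $N(t)$ count the pulls of the worse arm, and let $d$ be the relative entropy of its law with respect to that of the better arm.

For Bernoulli arms, KL-UCB and Thompson sampling satisfy $\limsup_t\mathbf EN(t)/\log t\le1/d$ (Garivier and Cappé, 2011; Kaufmann et al., 2012). This gives (a). Lai and Robbins (1985, Theorem 2) show that an algorithm with subpolynomial expected regret on every instance satisfies $\mathbf P(N(t)\ge(1-\eta)\log t/d)\to1$ for every $\eta>0$. So $V_t=dN(t)/\log t$ satisfies

$$
\mathbf E|V_t-1|=\mathbf E(V_t-1)+2\,\mathbf E(1-V_t)_+\to0.
$$

For the means in (b), Pinsker's inequality gives $d\ge2\gamma^2$, and (b) follows.

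For $\mathrm{UCB}(\rho)$ we use the usual peeling argument; see Salomon et al. (2013) for related bounds. Let $\Delta>0$ be the gap, let $t\ge3$, and put $g=1+1/\log t$.

Fix a play $u\in[3,t]$. If the better arm has $s\in[g^{j-1},g^j)$ pulls and index below $\mu_*$, then its centered reward sum is below $-\sqrt{\rho g^{j-1}\log u/2}$. By (6), the probability that this happens for some $s$ in the block is at most $u^{-\rho/g}\le eu^{-\rho}$. There are $O(\log^2t)$ blocks. So the expected number of plays at which this index is below $\mu_*$ is $O(t^{1-\rho}\log^3t)$.

At any other play, pulling the worse arm after $s\ge2\log t/\Delta^2$ pulls requires its empirical mean to exceed its mean by $\Delta/2$. This has probability at most $e^{-s\Delta^2/2}$, and each value of $s$ accounts for at most one pull. Summing gives

$$
\mathbf E\bar G(t)=O\left(t^{1-\rho}\log^3t+\min\left\{t\Delta,\frac{\log t}\Delta\right\}\right).
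$$

This proves (a), and also the uniform bound for $\rho=1/2$.

For (b), fix $\eta\in(0,\gamma/2)$. Almost surely there is an $s_0$ such that both empirical means are within $\eta$ of their means at all sample sizes $s\ge s_0$. After some finite time, the bonus at every $s<s_0$ exceeds one. From then on, the index of the better arm is at least $1/2-\eta$. A later pull of the worse arm, made by time $t$ with $s\ge s_0$, requires $\sqrt{\rho\log t/(2s)}\ge\gamma-2\eta$. Letting $\eta\to0$ gives $\limsup_tN(t)/\log t\le\rho/(2\gamma^2)$ almost surely, which implies (b). ∎

*Proof of Theorem 2.6.* Fix $\alpha\in(1-\rho,1)$ and put $B=T^\theta$. Implied constants in this proof may depend on $A$, $\alpha$, $k$ and the instance. By (a), the base that holds the best arm has expected regret $O(t^\alpha)$. Its runs therefore contribute $O(T^\alpha)$.

Both arms of the other base have gap at least some $\Delta\in(0,1)$. Let $X=\min_{\ell\text{ good}}X_\ell(B)$. Lemma A.1 with $p=q=1$ and $n=2B/\Delta$ gives

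$$
\mathbf P(X\ge\Delta/2)=O\bigl(B^{-k(1-\alpha)}\bigr).
$$

Suppose $X<\Delta/2$. By Lemma 2.1, a run of the other base with $N\ge1$ plays is selected again only if $G_\ell(N)\le B+N\Delta/2$. Since $\bar G_\ell(N)\ge N\Delta$, for $N\ge4B/\Delta$ this requires $\bar G_\ell(N)-G_\ell(N)\ge N\Delta/4$. By (6), that event has probability at most $e^{-N\Delta^2/8}$. Summing over $N$ shows that the expected number of plays of these runs on $\{X<\Delta/2\}$ is $O(B)$.

Altogether,

$$
\mathbf E\,\mathrm{Regret}_T=O\left(T^\alpha+T^\theta+T^{1-k\theta(1-\alpha)}\right).
$$

As $\alpha$ decreases to $1-\rho$, the last exponent tends to $1-k\rho\theta=\theta$. The condition $k(1-\rho)\le1$ is equivalent to $1-\rho\le\theta$, so the first exponent tends to a value at most $\theta$. ∎
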